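\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\m{{\mathfrak m}}
\def\ep{\varepsilon}

\begin{document}

\title[Pisier's inequality for rotationally invariant measures]
{Pisier's inequality for rotationally invariant measures:\\
independent copies and optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bobkov and Volzone extended Pisier's Gaussian inequality to the two dependent
halves of a rotationally invariant random vector in $\R^{2n}$. For $n\ge2$ and laws
with no atom at the origin, we determine within a factor of 5 the best constant in
the version for independent copies, with arbitrary convex functions and Banach
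space valued maps. It is below 11 for log-concave laws. For the Cauchy law of order
$\alpha\in(n,\frac{3n}2]$, it is asymptotic to
$\frac\pi2\cdot\frac{2\alpha-n-1}{2\alpha-2n}$ as $n\to\infty$. We also identify the
optimal dimension-free constant in the $L^p$-Poincar\'e-type inequality of Bobkov and
Volzone with a one-dimensional Gaussian constant, smaller than theirs for every $p>1$.
\end{abstract}

\maketitle
\tableofcontents

\section{Pisier's inequality and its rotationally invariant extension}

Let $E$ be a Banach space, $f:\R^n\to E$ a $C^1$ map, and $\Psi:E\to[0,\infty)$ a
continuous convex function. Given any random vectors $X,Y$ in $\R^n$, put
$X_t=X\cos t+Y\sin t$. Integrating $\frac{d}{dt}f(X_t)$ and applying Jensen's
inequality, one gets
\begin{equation}\label{cup}
\E\,\Psi(f(Y)-f(X))\le\frac2\pi\int_0^{\pi/2}
\E\,\Psi\Big(\frac\pi2\,Df(X_t)\dot X_t\Big)\,dt .
\end{equation}
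This is the argument of Maurey and Pisier \cite{P}, who used it for independent
standard Gaussian vectors. For real-valued $f$ and a general law $\mu$ of $(X,Y)$,
\eqref{cup} is Theorem 2.2 of Bobkov and Volzone \cite{BV}. They call the time
average of the laws of $(X_t,\dot X_t)$ the \emph{spherical cup} of $\mu$. A
rotationally invariant $\mu$ is its own cup, and then
\begin{equation}\label{BV}
\E\,\Psi(f(Y)-f(X))\le\E\,\Psi\Big(\frac\pi2\,Df(X)Y\Big).
\end{equation}

Their principal example is the Cauchy measure $\m_{2n,\alpha}$, $\alpha>n$. Here
$\m_{j,a}$ is the probability measure on $\R^j$ with density proportional to
$(1+|x|^2)^{-a}$. For $1\le p<2(\alpha-n)$ and real-valued $f$, they compute
\begin{equation}\label{C}
\E\,|\langle\nabla f(X),Y\rangle|^p=C\int|\nabla f|^p\,d\m_{n,\beta},\qquad
C=\frac{\Gamma(\frac{p+1}2)\,\Gamma(\alpha-n-\frac p2)}{\sqrt\pi\,\Gamma(\alpha-n)},
\end{equation}
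where $\beta=\alpha-\frac{n+p}2$, and so obtain \cite[Theorem 2.3]{BV}:
\begin{equation}\label{BVp}
\int|f(x)-f(y)|^p\,d\m_{2n,\alpha}(x,y)\le
C\Big(\frac\pi2\Big)^p\int|\nabla f|^p\,d\m_{n,\beta}.
\end{equation}

Two questions remain. First, outside the Gaussian case $X$ and $Y$ are dependent,
so \eqref{BV} does not control $f(X)-\E f(X)$. For Cauchy measures, \cite{BV}
passes to a product measure by comparing densities. The loss is bounded when
$\alpha\ge n^2$, but is exponential in $n$ when $\alpha$ is of order $n$. Second,
one would like to know the right constant in \eqref{BVp}. We treat both.

\section{Independent copies. Optimal constants}

From now on $n\ge2$, the law $\mu$ of $(X,Y)$ is a rotationally invariant probability
measure on $\R^{2n}$ with $\mu(\{0\})=0$, and $X'$ is an independent copy of $X$. Let
$K(\mu)$ be the infimum of all $K>0$ such that
\begin{equation}\label{main}
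\E\,\Psi(f(X')-f(X))\le\E\,\Psi\big(K\,Df(X)Y\big)
\end{equation}
for all $E$, $f$ and $\Psi$ as above. Let $K_0(\mu)$ be the same infimum for $E=\R$.
By Jensen's inequality, \eqref{main} gives the same bound for
$\E\,\Psi(f(X)-\E f(X))$ whenever $f(X)$ is integrable. It also implies \eqref{BV}
with $2K$ in place of $\frac\pi2$, by passing from $X$ to $Y$ through $X'$.

Let $w(|z|)$ be the density of the marginal of $\mu$ on $\R^{n-1}$. For $r,\lambda>0$
and $s\ge0$, set
\[
\Phi(r,s)=\frac{|S^{n-1}|}{\pi}\,r^{n-1}\,w\big(\sqrt{r^2+s^2}\,\big),\qquad
s(r,\lambda)=\inf\{s\ge0:\Phi(r,s)\le\lambda\}.
\]
Let $m$ be the median of $|X|$ and $q(x)=\min\{\P(|X|\le x),\P(|X|\ge x)\}$. With the
convention $1/0=\infty$, define
\[
B(\mu)=\inf\bigg\{b>0:\ \bigg|\int_m^x\frac{dr}{s(r,q(x)/b)}\bigg|\le b\ \
\text{whenever } q(x)>0\bigg\}.
\]
The admissible values of $b$ form a half-line, possibly empty.

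\begin{theorem}\label{T1}
For every such $\mu$,
\[
\max\Big\{\frac\pi2,\frac{B(\mu)}2\Big\}\le K_0(\mu)\le K(\mu)\le\frac\pi2+2B(\mu).
\]
In particular, $K(\mu)\le5K_0(\mu)$.
\end{theorem}

Thus a one-dimensional quantity decides whether \eqref{main} holds, and the answer is
the same for scalar and vector-valued maps. This quantity can be estimated on all of
Borell's hierarchy of convex measures, recalled in Section \ref{convex}.

\begin{theorem}\label{T2}
If $\mu$ is in addition $(-\frac1d)$-concave, $d>0$, then
\[
K(\mu)\le\frac\pi2+2\sqrt2\,\pi\Big(1+\frac{n-1}d\Big).
\]
If $\mu$ is log-concave, or is uniform on a centered sphere, then $K(\mu)<11$.
\end{theorem}

The dependence on $n$ and $d$ is of the correct order, as Cauchy measures show. For
$\m_{2n,\alpha}$ put $d=2(\alpha-n)$, $k=n-1+d>1$, and
\[
M_k=\min\bigg\{2,\sqrt{\frac{k+1}{k-1}}\bigg\},\qquad
\delta_k=\min\bigg\{\frac\pi6,\sqrt{\frac{2\log(k+1)}k}\bigg\}.
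\]

\begin{theorem}\label{T3}
For all $\alpha>n\ge2$,
\begin{equation}\label{two}
\Big(\frac\pi2-\delta_k\Big)\frac kd\le K_0(\m_{2n,\alpha})\le K(\m_{2n,\alpha})
\le\frac\pi2\Big(1+M_k\frac kd\Big).
\end{equation}
If $n\ge6$ and $\alpha\le\frac{3n}2$, then moreover
\begin{equation}\label{sharp}
K(\m_{2n,\alpha})\le\frac\pi2\,M_k\,\frac kd .
\end{equation}
Hence, as $n\to\infty$, uniformly over $n<\alpha\le\frac{3n}2$, both $K_0$ and $K$ equal
\[
\Big(\frac\pi2+o(1)\Big)\frac{2\alpha-n-1}{2\alpha-2n}.
\]
\end{theorem}

Combining \eqref{two} with \eqref{C} gives \eqref{BVp} for the product of the marginals.

\begin{corollary}\label{cor}
Let $\nu=\m_{n,\alpha-n/2}$ and $1\le p<2(\alpha-n)$. For smooth real-valued $f$,
\[
\iint|f(x)-f(y)|^p\,d\nu(x)\,d\nu(y)\le
C\Big(\frac\pi2\Big)^p\Big(1+M_k\frac kd\Big)^p\int|\nabla f|^p\,d\m_{n,\beta}.
\]
For $\alpha\ge\frac{3n}2$, one has $1+M_k\frac kd\le5$.
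\end{corollary}

We now turn to the constant in \eqref{BVp} itself. For $1\le p<\infty$, let $L_p(\mu)$
be the best constant in
\[
\|f(Y)-f(X)\|_p\le L_p(\mu)\,\|\langle\nabla f(X),Y\rangle\|_p
\]
over smooth real-valued $f$. With independent standard normal $\xi,\xi'$, put
\[
\kappa_p=\sup_g\frac{\|g(\xi')-g(\xi)\|_p}{\|\xi\|_p\,\|g'(\xi)\|_p},
\]
where $g$ runs over non-constant smooth functions on $\R$ with $g'(\xi)\in L^p$.

\begin{theorem}\label{T4}
\textup{(a)} If $\mu$ is a scale mixture of standard Gaussian measures, then
$L_p(\mu)\le\kappa_p$. For any sequence of rotationally invariant $\mu_n$ on $\R^{2n}$
as above, $\liminf_nL_p(\mu_n)\ge\kappa_p$.

\textup{(b)} Consequently, \eqref{BVp} holds with $\kappa_p$ in place of $\frac\pi2$.
For each fixed value of $2(\alpha-n)>p$, no smaller number works in all dimensions.

\textup{(c)} We have $\kappa_1=\frac\pi2$, $\kappa_2=\sqrt2$, and
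$\kappa_p<\frac\pi2$ for all $p>1$. Moreover,
\[
\lim_{p\to\infty}\kappa_p=\sqrt e\,\max_{s,t\in\R}\
e^{-(s^2+t^2)/2}\int_s^te^{u^2/2}\,du<\frac\pi2 .
\]
\end{theorem}

Numerically, the limit is about $1.556$. Related work is discussed in Section \ref{last}.

\section{Reduction to the radial part}

Both arguments of $\Psi$ in \eqref{main} have symmetric distributions. So we may
replace $\Psi$ by $\frac12(\Psi(z)+\Psi(-z))-\Psi(0)$, and in proving upper bounds we
always assume that $\Psi$ is even and $\Psi(0)=0$. Then
\begin{equation}\label{hom}
c\,\Psi(z)\le\Psi(cz)\qquad(c\ge1).
\end{equation}

Put $R=|X|$ and $V=\langle Y,X\rangle/|X|$, and let $R'$ be an independent copy of $R$.
The pair $(R,V)$ is distributed as $(|X|,Y_1)$ and is independent of $X/|X|$.

\begin{lemma}\label{red}
Suppose that for all $E$, $\Psi$ and all $C^1$ maps $g:(0,\infty)\to E$,
\begin{equation}\label{rad}
\E\,\Psi\Big(\frac{g(R')-g(R)}\tau\Big)\le\E\,\Psi(g'(R)V).
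\end{equation}
Then \eqref{main} holds with $K=\frac\pi2+\tau$.
\end{lemma}

\begin{proof}
The direction $\Theta=Y/|Y|$ is uniform on $S^{n-1}$ and independent of $(X,|Y|)$. If
$R'$ is independent of $(X,Y)$, then $X'=R'\Theta$ is therefore an independent copy
of $X$.

Given $\Theta$, the variables $|Y|$ and $R'$ are independent copies of $R$. Apply
\eqref{rad} to $g(r)=f(r\Theta)$ and average over $\Theta$. With $P_X$ the orthogonal
projection onto $\R X$, this gives
\[
\E\,\Psi\Big(\frac{f(X')-f(Y)}\tau\Big)\le\E\,\Psi(Df(X)P_XY)\le\E\,\Psi(Df(X)Y).
\]
The second inequality follows from convexity, since $(X,2P_XY-Y)$ has law $\mu$.

By \eqref{BV}, the same bound holds for $\E\,\Psi(\frac2\pi(f(Y)-f(X)))$. Finally,
$(f(X')-f(X))/K$ is a convex combination of these two arguments of $\Psi$.
\end{proof}

\begin{lemma}\label{half}
$K_0(\mu)\ge\frac\pi2$.
\end{lemma}

\begin{proof}
Take $\Psi(z)=|z|$ and $f(x)=g(x_1)$, where $g$ increases from 0 to 1. The law of
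$(X_1,Y_1)$ is rotationally invariant, and $t\mapsto g(X_1\cos t+Y_1\sin t)$ has
variation at most 2 over a period. Hence $\E\,|g'(X_1)Y_1|\le\frac1\pi$. As $g$ tends
to $1_{(0,\infty)}$, the left side of \eqref{main} tends to $\frac12$.
\end{proof}

\section{The radial flux. Proof of Theorem \ref{T1}}

Since $\mu$ is a mixture of uniform measures on spheres and $n\ge2$, the vector
$(X,Y_1)$ has a density $h(|x|^2+v^2)$ on $\R^{n+1}$. Integrating out two coordinates
gives $w(u)=\pi\int_{u^2}^\infty h(t)\,dt$. So $w$ is continuous and non-increasing on
$(0,\infty)$, and it vanishes at infinity.

The pair $(R,|V|)$ has density $p(r,v)=2|S^{n-1}|\,r^{n-1}h(r^2+v^2)$, and therefore
\[
\Phi(r,s)=\int_s^\infty v\,p(r,v)\,dv .
\]
In other words, $\Phi(r,s)$ is the flux through the level $r$ carried by speeds
above $s$.

We have $s(r,\lambda)>s$ if and only if $\lambda<\Phi(r,s)$. Thus
$\lambda\mapsto s(r,\lambda)$ maps Lebesgue measure on $(0,\Phi(r,0))$ to
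$v\,p(r,v)\,dv$. For every Borel function $L\ge0$, it follows that
\begin{equation}\label{flux}
\E\,L(R,|V|)=\int_0^\infty dr\int_0^{\Phi(r,0)}
\frac{L(r,s(r,\lambda))}{s(r,\lambda)}\,d\lambda .
\end{equation}
Below, $I_x$ is the interval with endpoints $m$ and $x$, and $s_x(r)=s(r,q(x)/b)$.

\medskip
\noindent\textbf{The upper bound.} Let $b>B(\mu)$ and $q(x)>0$. The measure
$dr/(b\,s_x(r))$ on $I_x$ has mass at most 1, and $s_x>0$ almost everywhere there.
Since $\Psi$ is even and $\Psi(0)=0$, Jensen's inequality yields
\[
\Psi\Big(\frac{g(x)-g(m)}b\Big)\le\frac1b\int_{I_x}
\frac{\Psi(g'(r)s_x(r))}{s_x(r)}\,dr .
\]
Put $x=R$ and take expectations. For fixed $r$, the condition $r\in I_R$ places $R$ on
the same side of $m$ as $r$. On either side, $q(R)$ has density 1 on $(0,\frac12)$.
Substituting $\lambda=q(R)/b$ and using \eqref{flux}, we get
\[
\E\,\Psi\Big(\frac{g(R)-g(m)}b\Big)\le\int_0^\infty dr\int_0^{\Phi(r,0)}
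\frac{\Psi(g'(r)s(r,\lambda))}{s(r,\lambda)}\,d\lambda=\E\,\Psi(g'(R)V).
\]
By convexity, \eqref{rad} holds with $\tau=2b$. Now apply Lemma \ref{red}.

\medskip
\noindent\textbf{The lower bound.} Suppose that \eqref{main} holds for $E=\R$ with a
constant $K$. Choosing $f(x)=g(|x|)$ and $\Psi(z)=(|z|-K)_+$ gives
\begin{equation}\label{test}
\E\,(|g(R')-g(R)|-K)_+\le K\,\E\,(|g'(R)V|-1)_+
\end{equation}
whenever $g'\in C_c^\infty(0,\infty)$. Since $\Phi(\cdot,0)$ is locally bounded,
dominated convergence extends \eqref{test} to bounded measurable $g'$ with compact
support in $(0,\infty)$.

Let $b=2K$ and $q(x)>0$. For $N>0$ take $g'=\min\{N,1/s_x\}\,1_{I_x}$, and put
$J=\int g'$. With probability $q(x)$, the points $R$ and $R'$ lie on opposite sides of
$I_x$. So the left side of \eqref{test} is at least $q(x)(J-K)$. Since $1/g'\ge s_x$
on $I_x$, the right side is at most
\[
K\int_{I_x}g'(r)\,\Phi\big(r,1/g'(r)\big)\,dr\le KJ\,\frac{q(x)}b=\frac{q(x)J}2 .
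\]
Hence $J\le2K=b$. Letting $N\to\infty$ gives $B(\mu)\le2K$. Together with Lemma
\ref{half}, this proves Theorem \ref{T1}. \qed

\section{Convex measures. Proof of Theorem \ref{T2}}\label{convex}

Write $\phi(r)=\Phi(r,0)$. The next lemma removes the function $q$ from the criterion.

\begin{lemma}\label{period}
Suppose that for every $\lambda>0$ the set $\{\phi>\lambda\}$ is an interval, possibly
empty, and that
\[
\int_{\{\phi>\lambda\}}\frac{dr}{s(r,\lambda)}\le H .
\]
Then $B(\mu)\le H$.
\end{lemma}

\begin{proof}
For each $x$, we have $\phi\le\phi(x)$ on at least one of the intervals $(0,x]$ and
$[x,\infty)$. Apply \eqref{flux} to the indicator of that interval and change the order
of integration. This gives $q(x)\le H\phi(x)$.

Now let $b>H$, $q(x)>0$ and $r\in I_x$. Then $\phi(r)\ge q(r)/H>q(x)/b$. So
$I_x\subset\{\phi>q(x)/b\}$, and the integral in the definition of $B(\mu)$ is at most $H$.
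\end{proof}

A probability measure $\mu$ is called $(-\frac1d)$-concave if
\[
\mu(tA+(1-t)A')\ge\big(t\,\mu(A)^{-1/d}+(1-t)\,\mu(A')^{-1/d}\big)^{-d}
\]
for $0<t<1$ and all compact sets $A,A'$ of positive measure. This property passes to
marginals, and log-concave measures have it for every $d$. By Borell's theorem
\cite{Bor}, an absolutely continuous measure on $\R^j$ is $(-\frac1d)$-concave if and
only if it has a density $W^{-(j+d)}$ with $W:\R^j\to(0,\infty]$ convex.

\medskip
\noindent\textbf{Proof of Theorem \ref{T2}.} Put $k=n-1+d$, $\theta=\frac{n-1}k$ and
$\ep=1-\theta=\frac dk$. By Borell's theorem, $W=w^{-1/k}$ is convex on $[0,\infty)$.
It is positive, non-decreasing, and grows at least linearly.

Fix $\lambda>0$. For some $c>0$, the condition $\Phi(r,s)>\lambda$ reads
\[
W\big(\sqrt{r^2+s^2}\,\big)<c\,r^\theta .
\]
Taking $s=0$ shows that $\{\phi>\lambda\}$ is empty or is an interval $(r_1,r_2)$ with
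$0<r_1<r_2<\infty$. On this interval,
\[
G(r):=\sqrt{r^2+s(r,\lambda)^2}=\sup\{u:W(u)<c\,r^\theta\}
\]
exceeds $r$ and is a concave function of $r^\theta$.

Consequently $G(r)\ge a_1r^\theta-a_2$, where $a_1,a_2$ are chosen so that the right
side equals $r$ at $r_1$ and $r_2$. The convexity of $t^{1/\theta}$ gives $a_2\ge0$.
With $u=r^{\ep/2}$, we obtain
\[
s(r,\lambda)^2\ge2r\,(G(r)-r)\ge2r^{1+\theta}Q(u),\qquad
Q(u)=a_1-a_2u^{-2\theta/\ep}-u^2 .
\]
The function $Q$ vanishes at $u_i=r_i^{\ep/2}$ and satisfies $Q''\le-2$. So
$Q(u)\ge(u-u_1)(u_2-u)$ between these points. Since
$du=\frac\ep2\,r^{-(1+\theta)/2}dr$,
\[
\int_{r_1}^{r_2}\frac{dr}{s(r,\lambda)}\le\frac{\sqrt2}\ep\int_{u_1}^{u_2}
\frac{du}{\sqrt{(u-u_1)(u_2-u)}}=\frac{\sqrt2\,\pi}\ep .
\]
Lemma \ref{period} and Theorem \ref{T1} give the first assertion.

The argument used only the marginal on $\R^{n-1}$. If this marginal is log-concave, we
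may let $d\to\infty$ and get $K(\mu)\le\frac\pi2+2\sqrt2\,\pi<11$. This covers
log-concave $\mu$. It also covers the unit sphere, for which $w(u)$ is proportional to
$(1-u^2)_+^{(n-1)/2}$, and hence all centered spheres by scaling. \qed

\section{Cauchy measures. Upper bounds in Theorem \ref{T3}}

Let $\mu=\m_{2n,\alpha}$. The density of $(R,V)$ is proportional to
$r^{n-1}(1+r^2+v^2)^{-(k+2)/2}$. We compare this pair with a planar Cauchy vector
$(X_0,Y_0)$ having density
\[
\frac k{2\pi}\,(1+x^2+y^2)^{-(k+2)/2}.
\]
Let $X_0'$ be an independent copy of $X_0$.

\begin{lemma}\label{plane}
The spherical cup of the law of $(X_0,X_0')$ is at most $M_k$ times the law of
$(X_0,Y_0)$.
\end{lemma}

\begin{proof}
The density of $X_0$ is $c\,(1+x^2)^{-(k+1)/2}$, where
$c=\Gamma(\frac{k+1}2)/(\sqrt\pi\,\Gamma(\frac k2))$. Wendel's inequality
$\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ gives $c^2\le\frac k{2\pi}$.

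The product density is invariant under a quarter turn, so the cup is its average over
all rotations. At distance $A$ from the origin, this average is
\[
c^2(1+A^2)^{-\frac{k+1}2}\,\frac2\pi\int_0^{\pi/2}(1+a\sin^2t)^{-\frac{k+1}2}\,dt,
\qquad a=\frac{A^4}{4(1+A^2)} .
\]
Substitute $\tan\psi=\sqrt{1+a}\,\tan t$, and put $\varrho=A^2/(2+A^2)\in[0,1)$. Then
$\frac a{1+a}=\varrho^2$ and $\frac{1+A^2}{1+a}=(1+\varrho)^2$. The ratio of the average
to the density of $(X_0,Y_0)$ becomes
\begin{equation}\label{ratio}
\frac{2\pi c^2}k\,(1+\varrho)\ \E\,(1-\varrho^2\sin^2\psi)^{\frac{k-1}2},
\end{equation}
with $\psi$ uniform on $(0,\frac\pi2)$. As $k>1$, this is at most 2.

Next, the square of a standard normal variable can be written as $\xi^2=2Z\sin^2\psi$,
where $Z$ is standard exponential and independent of $\psi$. By Jensen's inequality in $Z$,
\[
\E\,e^{-u\sin^2\psi}\le\E\,e^{-u\xi^2/2}=(1+u)^{-1/2}\qquad(u\ge0).
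\]
Hence \eqref{ratio} is at most $(1+\varrho)(1+\frac{k-1}2\varrho^2)^{-1/2}$. By the
Cauchy--Schwarz inequality, this does not exceed $(1+\frac2{k-1})^{1/2}$.
\end{proof}

\begin{lemma}\label{transport}
There is a smooth increasing map $\sigma:\R\to(0,\infty)$ such that
$(\sigma(X_0),\sigma'(X_0)Y_0)$ is distributed as $(R,\ell(R)V)$, for a function $\ell$
with $0<\ell\le\frac kd$.
\end{lemma}

\begin{proof}
Write $(R,V)=(\sinh T,\zeta\cosh T)$ and $(X_0,Y_0)=(\sinh T_0,\zeta_0\cosh T_0)$. Both
$\zeta$ and $\zeta_0$ have density proportional to $(1+z^2)^{-(k+2)/2}$, and they are
independent of $T$ and $T_0$ respectively. Up to normalization, $T$ and $T_0$ have
densities
\[
e^{-U(t)}=\sinh^{n-1}t\,\cosh^{-k}t\quad(t>0),\qquad
e^{-U_0(t)}=\cosh^{-k}t\quad(t\in\R).
\]
Let $S$ be the increasing map that sends the law of $T_0$ to that of $T$, and take
$\sigma=\sinh\circ\,S\circ\sinh^{-1}$. It is enough to prove $S'\le\frac kd$.

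Differentiation gives $kU_0''+U_0'^2=k^2$ and
\[
kU''+U'^2=k^2-3k(n-1)+(n-1)(k+n-1)\coth^2t\ge d^2 .
\]
Let $J$ and $J_0$, defined on $(0,1)$, be the two densities composed with their quantile
functions. Then $S'=J_0/J$ at corresponding points. Also $J'=-U'$ and $JJ''=-U''$, and
likewise for $J_0$. With $I=\frac dkJ_0$, we have therefore
\[
kJJ''\le J'^2-d^2,\qquad kII''=I'^2-d^2<0 .
\]
The function $I$ tends to zero at both ends of $(0,1)$, and $J>0$. If $I-J$ were positive
somewhere, it would have a positive interior maximum. At that point $I'=J'$, so
$JJ''\le II''<0$. Since $0<J<I$, this forces $J''<I''$, which is impossible at a
maximum. Thus $J\ge\frac dkJ_0$.
\end{proof}

\noindent\textbf{Proof of the upper bound in \eqref{two}.} Apply \eqref{cup} to the pair
$(X_0,X_0')$ and the map $g\circ\sigma$. By the two lemmas and \eqref{hom},
\[
\E\,\Psi(g(R')-g(R))\le M_k\,\E\,\Psi\Big(\frac\pi2\,\ell(R)g'(R)V\Big)
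\le\E\,\Psi\Big(\frac\pi2\,M_k\frac kd\,g'(R)V\Big).
\]
Lemma \ref{red} completes the proof. \qed

\medskip
To remove the additive term $\frac\pi2$, we move the radius and the direction at the same
time. Let $\chi_j$ denote a chi-distributed variable with $j$ degrees of freedom.

\begin{lemma}\label{angle}
Let $\psi$ be the angle between two independent uniform points of $S^{n-1}$. For every
convex $\Lambda:[0,\infty)\to[0,\infty)$,
\[
\E\,\Lambda\Big(\frac2\pi\,\psi\Big)\le
\E\,\Lambda\Big(\frac{\chi_{n-1}}{\E\,\chi_{n-1}}\Big).
\]
\end{lemma}

\begin{proof}
Choose $a$ so that $a\chi_{n-1}$ has mean $\frac\pi2=\E\,\psi$. The density of $\psi$
divided by that of $a\chi_{n-1}$ is proportional to
$(\frac{\sin t}t)^{n-2}e^{t^2/(2a^2)}$ on $(0,\pi)$, and is zero beyond $\pi$. By the
product formula for the sine, this ratio is log-concave in $t^2$. So it exceeds 1 exactly
on an interval.

Subtract from $t\mapsto\Lambda(\frac2\pi t)$ the affine function that agrees with it at the
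ends of this interval. The remainder is non-positive inside the interval and non-negative
outside. Its integral against the difference of the two densities is thus non-positive,
while the affine part integrates to zero.
\end{proof}

\noindent\textbf{Proof of \eqref{sharp}.} For $n\ge6$ and $d\le n$, we have
\begin{equation}\label{cond}
\Big(\frac kd\Big)^2\frac{n-2}{k+2}\ge\Big(2-\frac1n\Big)^2\frac{n-2}{2n+1}\ge1 .
\end{equation}
For $0\le t\le\frac\pi2$, let $R_t=\sigma(X_0\cos t+X_0'\sin t)$. Independently of this,
let $\Theta_t$ be the constant-speed geodesic between two independent uniform points of
$S^{n-1}$. The path $R_t\Theta_t$ joins two independent copies of $X$. Moreover
$\dot\Theta_t=\frac2\pi\psi\,\Omega_t$, where $(\Theta_t,\Omega_t)$ is a uniformly
distributed orthonormal pair, independent of the angle $\psi$.

Jensen's inequality along the path, with Lemmas \ref{plane} and \ref{transport}, gives
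\begin{equation}\label{sim}
\E\,\Psi(f(X')-f(X))\le M_k\,\E\,\Psi\Big(\frac\pi2\,Df(R\Theta)
\Big[\ell(R)V\Theta+\frac2\pi\psi R\,\Omega\Big]\Big).
\end{equation}
Here $(R,V)$, $(\Theta,\Omega)$ and $\psi$ are independent. The signs of $V$ and $\Omega$
are independent and symmetric. Averaging over them produces a function that is convex and
non-decreasing in the absolute value of each of the coefficients of $\Theta$ and $\Omega$.
In particular, $\ell(R)$ may be replaced by $\frac kd$.

On the other hand, conditioning the Cauchy density on $X$ and $V$ shows that $(X,Y)$ is
distributed as $(R\Theta,V\Theta+N\Omega)$, where
\[
N=\sqrt{1+R^2+V^2}\ \frac{\chi_{n-1}}{\chi_{k+2}}
\]
and the two chi variables are independent of each other and of everything else.

We now increase the right side of \eqref{sim} in three steps. By Lemma \ref{angle},
replace $\frac2\pi\psi$ by $\chi_{n-1}/\E\,\chi_{n-1}$. Since
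$\E\,\chi_{n-1}\ge\sqrt{n-2}$, \eqref{cond} allows us to replace this by
$\frac kd\,\chi_{n-1}/\sqrt{k+2}$. Finally, $\E\,\chi_{k+2}^{-1}\ge(k+2)^{-1/2}$, so
Jensen's inequality allows us to replace the whole coefficient of $\Omega$ by $\frac kdN$.

The result is $M_k\,\E\,\Psi(\frac\pi2\frac kd\,Df(X)Y)$, and \eqref{hom} gives
\eqref{sharp}. \qed

\section{Tails of Cauchy measures. The lower bound in Theorem \ref{T3}}

Suppose that \eqref{main} holds for $\mu=\m_{2n,\alpha}$ and $E=\R$ with a constant $K$.
As before, put $\theta=\frac{n-1}k$ and $\ep=\frac dk$.

Let $g(0)=0$, and let $g'\ge0$ be bounded with compact support in $(0,\infty)$. Apply
\eqref{test} to $g(\cdot/x)$. Its left side is at least
\[
2\,\P\{g(R'/x)=0\}\ \E\,(g(R/x)-K)_+ ,
\]
and the probability here tends to 1 as $x\to\infty$. The density of $(R,V)/x$, multiplied
by $x^d$, increases to a constant multiple of $r^{n-1}(r^2+v^2)^{-(k+2)/2}$. Denoting the
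measure with this density by $\eta$, we obtain
\begin{equation}\label{limit}
2\int(g(r)-K)_+\,d\eta\le K\int(|g'(r)v|-1)_+\,d\eta .
\end{equation}
By monotone convergence, \eqref{limit} extends to all integrable $g'\ge0$.

In the variables $y=r^\ep$ and $z=v\,r^{-\theta}$, the measure becomes
\[
d\eta=c\,(y^2+z^2)^{-(k+2)/2}\,dy\,dz,\qquad y>0 .
\]
We normalize $c$ so that $\eta\{y>t\}=t^{-k}$. Choose $g=\frac1\ep\arcsin(\min\{y,1\})$,
for which $g'(r)v=z\,(1-y^2)^{-1/2}\,1_{\{y<1\}}$.

The integrand on the right of \eqref{limit} is positive exactly on
$A=\{y<1,\ y^2+z^2>1\}$. We have
\[
\int_A\frac{|z|}{\sqrt{1-y^2}}\,d\eta=\frac{2c}k\int_0^1\frac{dy}{\sqrt{1-y^2}}
=\frac{\pi c}k=\eta\{y^2+z^2>1\}.
\]
So the right integral in \eqref{limit} equals $\eta\{y^2+z^2>1\}-\eta(A)=\eta\{y\ge1\}=1$.

Put $\delta=\frac\pi2-\ep K$. If $\delta\le0$, there is nothing to prove. Otherwise, the
left integral in \eqref{limit} equals $\frac1\ep\int_{\ep K}^{\pi/2}\sin^{-k}t\,dt$, and
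we arrive at
\[
2\int_0^\delta\frac{dt}{\cos^kt}\le\frac\pi2-\delta .
\]
This gives $\delta\le\frac\pi6$ at once. Using
$\cos^{-k}t\ge\frac t\delta\,e^{kt^2/2}$ on $[0,\delta]$, it also gives
\[
e^{k\delta^2/2}\le1+\frac\pi4\,k\delta\le1+k .
\]
Thus $\delta\le\delta_k$, which is the lower bound in \eqref{two}. The last assertion of
Theorem \ref{T3} follows because $k>n-1$, while $M_k\to1$ and $\delta_k\to0$ as
$k\to\infty$. \qed

\section{Poincar\'e-type inequalities for $L^p$-norms. Proof of Theorem \ref{T4}}

Let $\gamma_n$ be the standard Gaussian measure on $\R^n$. We use Ehrhard's rearrangement
theorem \cite{Eh}: if $f$ is Lipschitz on $\R^n$, then the non-decreasing function $f^*$
on $\R$ whose law under $\gamma_1$ is the law of $f$ under $\gamma_n$ is Lipschitz, and
\[
\int|(f^*)'|^p\,d\gamma_1\le\int|\nabla f|^p\,d\gamma_n\qquad(p\ge1).
\]

\noindent\textbf{Parts (a) and (b).} By truncation and smoothing, the Gaussian
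inequalities below may be tested either on Lipschitz functions or on smooth compactly
supported ones. For independent $Z,Z'$ with law $\gamma_n$, Ehrhard's theorem gives
\[
\|f(Z')-f(Z)\|_p=\|f^*(\xi')-f^*(\xi)\|_p\le\kappa_p\|\xi\|_p\|\nabla f(Z)\|_p
=\kappa_p\|\langle\nabla f(Z),Z'\rangle\|_p .
\]
Apply this to $f(t\,\cdot)$, raise it to the power $p$, and integrate over the scale $t$.
We get $L_p(\mu)\le\kappa_p$ for every Gaussian scale mixture.

For the converse, fix a non-zero $g\in C_c^\infty(\R)$ and put
$f_n(x)=g(\sqrt n\,x_1/|x|)$. When $n>p$, this function is admissible despite the
singularity at the origin. Indeed, cutting it off smoothly in $\{|x|\le\delta\}$ changes
$\langle\nabla f_n(X),Y\rangle$ by at most a fixed multiple of
$\frac{|Y|}{|X|}1_{\{|X|\le\delta\}}$. The law of $|Y|/|X|$ does not depend on $\mu_n$,
and it has a finite $p$-th moment.

Both $f_n(Y)-f_n(X)$ and $\langle\nabla f_n(X),Y\rangle$ are homogeneous of degree zero
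in $(X,Y)$. Their laws may therefore be computed with $(X,Y)=(Z,Z')$. Now
\[
|\nabla f_n(Z)|=\Big|g'\Big(\frac{\sqrt n\,Z_1}{|Z|}\Big)\Big|\,
\frac{\sqrt n}{|Z|}\sqrt{1-\frac{Z_1^2}{|Z|^2}},
\]
and $\sqrt n/|Z|\to1$ in $L^p$. So the two $L^p$-norms tend to $\|g(\xi')-g(\xi)\|_p$ and
$\|\xi\|_p\|g'(\xi)\|_p$. This proves (a).

The measure $\m_{2n,\alpha}$ is the law of $(Z,Z')/\chi_d$, with $\chi_d$ independent of
$(Z,Z')$. Hence (b) follows from (a) and \eqref{C}.

\medskip
\noindent\textbf{Part (c).} The value $\kappa_1=\frac\pi2$ follows from \eqref{BV} and the
proof of Lemma \ref{half}.

For $p>1$, let $c_p$ be the norm of the operator $h\mapsto\int_t^{t+\pi/2}h$ on the
mean-zero functions in $L^p(\R/2\pi\mathbb Z)$. Applying it to
$h(t)=\frac d{dt}g(\xi\cos t+\xi'\sin t)$ and taking expectations, we get
$\kappa_p\le c_p$.

The operator is compact and the space is reflexive, so the norm is attained at some
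$h\ne0$. H\"older's inequality gives $c_p\le\frac\pi2$. Equality would force $h$ to be
constant on almost every arc of length $\frac\pi2$, hence constant, hence zero. Thus
$c_p<\frac\pi2$. By Fourier expansion,
$c_2=\max_{j\ne0}|e^{ij\pi/2}-1|/|j|=\sqrt2$, and $g(x)=x$ shows that $\kappa_2=\sqrt2$.

For the limit, set
\[
N_p=\kappa_p\|\xi\|_p,\qquad
D(s,t)=e^{-(s^2+t^2)/2}\,\Big|\int_s^te^{u^2/2}\,du\Big| .
\]
The function $D$ is bounded by a multiple of
$\frac{e^{-s^2/2}}{1+|t|}+\frac{e^{-t^2/2}}{1+|s|}$. So $D\in L^2(\R^2)$, and $D$ attains
its maximum. It does so at some point with $s\le0\le t$, since $D$ increases when the
endpoint nearer to the origin of an interval not containing the origin is moved to 0.

Let $\varphi$ be the standard normal density and $j=p-1$. H\"older's inequality gives
\[
|g(y)-g(x)|^p\le\E\,|g'(\xi)|^p\ \Big|\int_x^y\varphi^{-1/j}\Big|^j .
\]
Integrating over $\gamma_2$ and substituting $(x,y)=\sqrt j\,(s,t)$, we find
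\[
N_p^p\le\frac{j^{1+j/2}}{\sqrt{2\pi}}\iint D(s,t)^j\,ds\,dt .
\]
Hence $\limsup_pN_p/\sqrt p\le\max D$.

Conversely, take a maximum point with $s\le0\le t$, and let $g'(x)=e^{x^2/(2p)}$ on
$[s\sqrt p,t\sqrt p]$ and $g'=0$ elsewhere. Then
$\E\,|g'(\xi)|^p=(t-s)\sqrt{p/(2\pi)}$, whereas
\[
\E\,|g(\xi')-g(\xi)|^p\ge\P(\xi\le s\sqrt p)\ \P(\xi\ge t\sqrt p)\,
\Big(\sqrt p\int_s^te^{u^2/2}\,du\Big)^p .
\]
Taking $p$-th roots gives $\liminf_pN_p/\sqrt p\ge\max D$. As
$\|\xi\|_p\sim\sqrt{p/e}$, we conclude that $\kappa_p\to\sqrt e\,\max D$.

Finally, the path $x(u)=s\cos u+t\sin u$ satisfies $x^2+\dot x^2=s^2+t^2$. Therefore
\[
D(s,t)\le\int_0^{\pi/2}|\dot x|\,e^{-\dot x^2/2}\,du<\frac\pi{2\sqrt e},
\]
so the limit is less than $\frac\pi2$. \qed

\section{Comparison with known results}\label{last}

Separating the radius from the direction is the method of Bobkov \cite{B} for the spectral
gap of spherically symmetric log-concave measures. It was developed further by Bonnefont,
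Joulin and Ma \cite{BJM}. Those works concern the variance of real-valued functions. The
quantity $B(\mu)$ plays for all convex $\Psi$ at once the role that Muckenhoupt's
criterion \cite{Mu} plays for a single power.

The comparison in Lemma \ref{transport} is a one-dimensional instance of E.~Milman's
isoperimetric comparison for generalized dimension below 1 \cite{M}. Lemma \ref{angle}
uses the sign-change argument of Karlin and Novikoff \cite{KN}. The reduction of Gaussian
$L^p$-inequalities to the line by rearrangement is classical.

For Cauchy measures, weighted Cheeger and Poincar\'e inequalities were proved by Bobkov and
Ledoux \cite{BL}. The optimal weighted Poincar\'e constants are known; see
\cite{BBDGV,N,H}. Corollary \ref{cor} does not improve on them when $p=2$. The lower bounds
in Theorems \ref{T1} and \ref{T3} concern a constant that serves all convex $\Psi$, and a
particular $\Psi$ may admit a smaller one.

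Vector-valued inequalities of Pisier type are known on the discrete cube \cite{IHV}, and
$L^1$-versions on product spaces have been obtained by semigroup methods \cite{S}.
Dimension-free moment bounds for real-valued functions under modified logarithmic Sobolev
inequalities are given in \cite{ABW}. We are not aware of an earlier criterion for
\eqref{main} in the rotationally invariant class.

Two points are left open. We have no closed formula for $\kappa_p$ when $p\ne1,2$. Also,
for $\alpha>\frac{3n}2$, Theorems \ref{T1} and \ref{T3} determine $K(\m_{2n,\alpha})$ only
within a factor of 4, which improves to $2+o(1)$ as $\alpha\to\infty$.

\end{document}
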